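# Which Networks Can Learn Nash Equilibrium? A Dichotomy for Games with Continuous Action Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the weighted networks on which players who observe only their own payoffs are guaranteed to learn Nash equilibrium. We consider all local aggregate games with single-peaked payoffs, and the learning process of Bervoets, Bravo and Faure. Two structures are known to produce convergence: symmetric weights, which give an ordinal potential, and strategic complements. We prove that there is no third. On a strongly connected network, with arbitrary signs and possibly one-way links, the process converges to the Nash set in every game if and only if the weights can be made symmetric by a change of units or nonnegative by a change of signs. On every other network, some game has a stable cycle that captures the process with probability as close to one as desired. In particular the two structures cannot be mixed: joining two convergent networks by a single link can destroy the guarantee.

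## 1 Introduction

This paper asks on which networks unsophisticated agents can be relied on to learn a Nash equilibrium. An analyst often knows who affects whom, and by how much, but has little idea of the shape of individual payoffs. The useful guarantees are then those that depend on the network alone.

We work with local aggregate games, in which a player's payoff depends on her action and on a weighted sum of her neighbors' actions. This is the usual model of peer effects, local public goods and networked oligopoly. Players follow the process of Bervoets, Bravo and Faure (2016, 2020), henceforth BBF. Each tries a small random change of action and then moves according to the change in her payoff.

BBF obtain convergence in ordinal potential games, which include local aggregate games with symmetric weights, and in games with strategic complements. The two proofs are unrelated, and neither condition looks necessary. One might expect that small asymmetries are harmless, that other convergent families await discovery, or at least that a network could be symmetric in one region and have complements in another.

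Our main result shows that all three expectations are wrong. Call a network *reciprocal* if a change of units makes its weights symmetric, and *balanced* if reversing some players' action scales makes its weights nonnegative. Learning converges in every game on a strongly connected network if and only if the whole network is reciprocal or the whole network is balanced.

The difficulty lies in necessity. The weights are given, and the failures of symmetry and of balance may be slight and far apart. We proceed in three steps. First, by making most players fast intermediaries, we reduce every such network to one of two small ones, with two and four players. Second, we use the asymmetry to build a closed path along which every player always moves toward her best response. Third, we use the lack of balance to make this path attracting. This step is essential, since the noise of the process would carry it away from an unstable cycle.

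The payoffs in this construction are single-peaked, as in BBF (2020), but need not be concave. A second, more elementary result shows that on almost every unbalanced network with symmetric externalities, learning also fails in a strictly concave game with a unique equilibrium.

**Related Literature**

The potential for symmetric weights is due to Dubey et al. (2006) and Kukushkin (2005), and is central to Bramoullé et al. (2014). The theory of cooperative systems is due to Hirsch (1985), and its stochastic counterpart to Benaïm and Faure (2012). The sufficiency half of our theorem is essentially that of BBF. We add only an observation on the noise that removes their restriction to non-bipartite graphs. Other convergence results, such as Bravo et al. (2018) for monotone games, restrict payoffs jointly with the network.

The closest work on asymmetric weights is Bayer et al. (2023). They show that the reciprocal networks are exactly those with a quadratic best-response potential, and they exhibit best-response cycles on particular networks. Neary (2026) shows that substitutes can be relabelled as complements exactly on bipartite graphs. These results identify when one of the two methods of proof applies. Ours shows that convergence itself fails whenever neither does.

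Examples of non-convergence, such as May and Leonard (1975), Smale (1976) and Hart and Mas-Colell (2003), choose the interactions to suit the example. Cohen and Grossberg (1983) justify their symmetry assumption by such examples. We are not aware of an earlier construction for every prescribed matrix outside the two classes. Lifting an oscillation from a small network to a larger one by singular perturbation is a known technique; see Banaji (2018) for chemical networks.

Section 2 presents the model and Section 3 the dichotomy. Section 4 describes the construction of cycles, and Section 5 treats strictly concave games. Proofs are collected in the appendix.

## 2 The model

**The Network**

There are $N\ge2$ players. A *network* is a real $N\times N$ matrix $W$ with zero diagonal, where $w_{ij}$ is the effect of $j$ on $i$. At the profile $x$, the aggregate of player $i$ is $y_i=\sum_jw_{ij}x_j$. We call $W$ *connected* if it is irreducible, that is, if its directed graph is strongly connected.

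**Definition 1** *A network is* reciprocal *if there are $\mu_i>0$ with $\mu_iw_{ij}=\mu_jw_{ji}$ for all $i,j$. It is* balanced *if there are $s_i\in\{-1,1\}$ with $s_is_jw_{ij}\ge0$ for all $i,j$.*

A *conflict* is a pair with $w_{ij}w_{ji}<0$. The weight of a directed cycle is the product of the weights along it. We use two standard facts about connected networks. Such a network is balanced if and only if no cycle has negative weight. It is reciprocal if and only if it has no conflict and every cycle has the same weight in both directions.

**The Game**

Player $i$ chooses $x_i\ge0$ and receives $u_i(x)=v_i(x_i,y_i)$. A *game on $W$* is any such game satisfying the following.

**Hypothesis 1** *Each $v_i$ is $C^\infty$, with bounded first and second derivatives, and:*

*(i) $\partial_xv_i(x,y)$ has the sign of $b_i(y)-x$, where the best response $b_i$ takes values in an interval $[\underline x,\overline x]\subset(0,\infty)$, and $\partial^2_{xx}v_i(b_i(y),y)<0$;*

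*(ii) $\partial^2_{xy}v_i>0$;*

*(iii) $\partial_yv_i\ne0$ for $x>0$.*

Condition (i) says that payoffs are single-peaked with an interior peak. By (ii), positive weights represent complements and negative weights represent substitutes. Condition (iii) says that externalities do not vanish. Like BBF, we scale payoffs so that $|u_i(x)-u_i(x')|\le\|x-x'\|_\infty$. The set of Nash equilibria is denoted $NE$.

**The Learning Process**

Let $\epsilon^i_n$ be independent fair random signs, and start from a profile $x_1$ with all coordinates at least $1$. In round $n$ the players simultaneously try the profile $x_n+\epsilon_n/(n+1)$, and then set

$$x^i_{n+1}=x^i_n\Big(1+\epsilon^i_n\Big[u_i\Big(x_n+\frac{\epsilon_n}{n+1}\Big)-u_i(x_n)\Big]\Big).\tag{1}$$

The sequence $nx^i_n$ is nondecreasing, so all actions stay positive. Let $\mathcal L$ be the set of limit points of $(x_n)$. The mean dynamics of (1) is

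$$\dot x_i=x_i\,\partial_xv_i(x_i,y_i).\tag{2}$$

**Lemma 1** *Almost surely $(x_n)$ is bounded, and $\mathcal L$ is a compact, connected, invariant and internally chain transitive set of (2), contained in $[\underline x,\overline x]^N$.*

A *stable cycle* is a nonconstant periodic orbit with $N-1$ Floquet multipliers strictly inside the unit circle. It is an attractor, it contains no equilibrium, and it survives $C^1$-small changes of the vector field.

## 3 The dichotomy

**Theorem 1** *Let $W$ be a connected network.*

*a) If $W$ is reciprocal or balanced, then in every game on $W$ and from every initial profile,*
$$\mathbb P(\mathcal L\subset NE)=1.$$
*If $NE$ is finite, $(x_n)$ converges almost surely to a Nash equilibrium.*

*b) Otherwise, for every $\eta>0$ there is a game on $W$ in which (2) has a stable cycle $\Gamma$ and, from every initial profile in a neighborhood of $\Gamma$,*
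$$\mathbb P(\mathcal L=\Gamma)\ge1-\eta.$$

No genericity is assumed on the weights, and there are no exceptional networks. Which case applies can be read off the cycles of $W$.

For public goods and Cournot competition all weights are nonpositive, and balance means that the graph is bipartite.

**Corollary 1** *On a connected network of strategic substitutes, learning converges almost surely to the Nash set in every game if and only if the weights are reciprocal or the graph is bipartite.*

Bipartite graphs are the troublesome case in BBF, because the noise may degenerate there. With substitutes they turn out to be the only graphs on which the guarantee survives asymmetry.

**Example 1** *Three firms compete on a triangle with all weights equal to $-1$. This network is reciprocal. Three co-workers interact on another triangle with $y_i=x_{i-1}+0.99\,x_{i+1}$. This network is balanced. Learning converges on each, whatever the payoffs. Now join one firm and one worker by a symmetric link of any nonzero weight. Although no new cycle of length three or more is created, the resulting network is neither reciprocal nor balanced. Some game on it has a stable cycle.*

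**Remark 1** *The factor $x_i$ in (2) plays no role in the existence of the cycle. The same proof gives a stable cycle for $\dot x_i=\alpha_i(x_i)\,\partial u_i/\partial x_i$, for any given smooth positive functions $\alpha_i$. This covers the ordinary gradient dynamics.*

## 4 From networks to cycles

### 4.1 Two minimal networks

It is convenient to construct dynamics first and payoffs afterwards.

**Definition 2** *An* incentive *is a smooth map $\Phi:\mathbb R^2\to\mathbb R$ with $\partial_y\Phi>0$ that vanishes on a line $y=\kappa x+\theta$, where $\kappa>0$. A network* oscillates *if the system $\dot x_i=\Phi_i(x_i,y_i)$ has a stable cycle for some incentives $\Phi_i$.*

**Lemma 2** *If $W$ oscillates, the conclusion of Theorem 1 b) holds.*

We say that $W$ *reduces to* $W'$ if $W'$ is obtained by relabelling and finitely many of the following operations.

- *Rescaling:* replace $w_{ij}$ by $r_iw_{ij}c_j$, where $r_ic_i>0$ for all $i$.
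- *Deletion:* remove a player.
- *Elimination:* in a network without conflict, choose a player $k$ and a gain $d>0$, remove $k$, and replace $w_{ij}$ by $w_{ij}+d\,w_{ik}w_{kj}$ for $i\ne j$.

An eliminated player is an intermediary who instantly plays $x_k=d\,y_k$.

**Lemma 3** *A network that reduces to an oscillating network oscillates.*

**Proposition 1** *A connected network that is neither reciprocal nor balanced reduces to*
$$W_2:\qquad y_1=x_2,\qquad y_2=-x_1,$$
*or to a network of the form*
$$W_4:\qquad\begin{aligned}y_1&=x_3+\rho_1x_2-\lambda x_4,&\qquad y_2&=(x_1+x_4)+\rho_2x_3,\\ y_4&=x_3+\rho_1x_2-\lambda x_1,&\qquad y_3&=x_2+\rho_3(x_1+x_4),\end{aligned}$$
*with $\lambda>0$ and $0\le\rho_i<1$.*

The first network is matching pennies. The second is an asymmetric triangle of complements in which one position is shared by two rivals, players 1 and 4. It accounts for the networks in which no conflict can be uncovered by reduction.

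### 4.2 Loops and their stabilization

**Definition 3** *A* loop *is a smooth periodic path $x(t)$ with the following property. For each $i$ there are $\kappa_i>0$ and $\theta_i$ such that $\dot x_i$ and*
$$r_i=y_i-\kappa_ix_i-\theta_i$$
*always have the same sign, and each has exactly two zeros per period, both simple. The loop is* aligned *if, at some time and for some numbering of the players,*
$$w_{i,i-1}\,\dot x_i\,\dot x_{i-1}>0\qquad(i=2,\dots,N).\tag{3}$$

Along a loop each player moves once up and once down, always toward a linear best response. Condition (3) says that at one instant each player is encouraged in her current motion by the motion of the previous one.

**Proposition 2** *A network with an aligned loop oscillates.*

Here is the idea. A perturbation of the loop puts each player slightly ahead of or behind schedule. Under (3), payoffs can be chosen so that player 2 copies the delay of player 1, then player 3 copies that of player 2, and so on. What remains is a common shift in time, which leaves the path unchanged.

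**Proposition 3** *The networks $W_2$ and $W_4$ have aligned loops.*

These five statements prove Theorem 1 b). They also separate the roles of the two conditions. Reciprocity excludes loops altogether, because the potential would increase along them. Balance allows loops, but prevents them from being stable.

## 5 Strictly concave games

Proposition 2 lets the slope of a payoff vary freely on each side of its peak, so it does not deliver concavity. For most weights a different argument does, and gives a total failure of learning. Say that $W$ is *sign-symmetric* if $\operatorname{sgn}w_{ij}=\operatorname{sgn}w_{ji}$ for all $i,j$.

**Theorem 2** *Let $W$ be connected and sign-symmetric. Suppose some chordless cycle has negative and unequal weights in its two directions. Then there is a game on $W$, strictly concave in own actions, with a unique Nash equilibrium $\hat x$, such that from every initial profile*
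$$\mathbb P(x_n\to\hat x)=0.$$

A shortest negative cycle has no chord. The assumption therefore holds for almost all weights on any connected signed graph that is not balanced. On such a graph, arbitrarily small departures from symmetric weights allow the probability of learning to fall from one to zero.

## 6 Conclusion

Symmetry and complementarity are usually adopted because they make network games tractable. For local aggregate games with single-peaked payoffs, they are also the only properties of a connected network that guarantee learning, and one of them must hold throughout the network. Elsewhere, a learning foundation for Nash equilibrium requires information about payoffs or a different kind of learning rule. Under strict concavity we have proved necessity only for generic sign-symmetric weights. We do not know whether mixed networks such as that of Example 1 can always be made to cycle with concave payoffs.

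## Appendix

### A.1 Proof of results of Section 2

**Proof of Lemma 1.** Put $\xi^i_n=\log x^i_n$. Taylor's formula gives, with a uniform remainder,

$$\xi_{n+1}=\xi_n+\frac{F(\xi_n)+U_{n+1}}{n+1}+O(n^{-2}).\tag{4}$$

Here $F_i=\partial_xv_i$ and $U^i_{n+1}=\partial_yv_i\sum_jw_{ij}\epsilon^i_n\epsilon^j_n$, with derivatives evaluated at the current profile. The equation $\dot\xi=F(\xi)$ is (2).

The $U_n$ are bounded martingale differences, so the noise and remainder terms in (4) form an almost surely convergent series. Moreover $F_i$ is bounded, negative when $x_i>\overline x$ and positive when $x_i<\underline x$. Hence $(\xi_n)$ is almost surely bounded. Its limit set is then compact, connected, invariant and internally chain transitive (Benaïm, 1999, Proposition 4.1 and Theorem 5.7). At a point of a compact invariant set where $\xi_i$ is extremal we have $F_i=0$. This gives the inclusion. ■

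### A.2 Proof of results of Section 3

**Lemma 4** *Let $W$ be connected, without conflict and not reciprocal. In any game on $W$, the process has probability zero of converging to a given linearly unstable zero of $F$. If $W$ is also balanced, $\mathcal L$ almost surely consists of zeros of $F$.*

**Proof.** For $\ell\in\mathbb R^N$, set $z_i=\ell_i\,\partial_yv_i$. The conditional variance of $\langle\ell,U_{n+1}\rangle$ is
$$\sum_{i<j}(z_iw_{ij}+z_jw_{ji})^2.$$
Suppose it vanishes with $\ell\ne0$. If $z_i\ne0$ and $w_{ij}\ne0$, then $z_j\ne0$, so by connectedness no $z_i$ vanishes. Since there is no conflict, $|z_i|w_{ij}=|z_j|w_{ji}$ for all $i,j$, and $W$ is reciprocal. This is excluded. The covariance of the noise is therefore positive definite, and it is continuous in the state.

As $(\xi_n)$ is almost surely bounded, we may localize. In $F$ and $U$, replace $x_i=e^{\xi_i}$ by a smooth function of $\xi_i$ that agrees with it on an arbitrarily large interval, has a positive bounded derivative, and is bounded away from $0$ and $\infty$. Then $F$ is Lipschitz and has a global attractor, and the covariance is uniformly positive definite.

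We use two results of Benaïm and Faure (2012), valid under their Hypotheses 2.1 and 3.8. A process converges with probability zero to a linearly unstable zero (their Example 3.2 and Theorem 3.9). If $F$ has a global attractor and $DF$ is everywhere irreducible with nonnegative off-diagonal entries, the limit set almost surely consists of zeros (their Theorem 4.4). When $W$ is balanced, $DF$ has this form after the change $\xi_i\mapsto s_i\xi_i$.

The two hypotheses follow from two estimates, conditional on the past at date $n$.

- The probability that the interpolated process ever deviates from the flow by more than $\delta$ over a window of length $T$ is at most $C_T/(n\delta^2)$. This follows from the inequalities of Doob and Gronwall.
- The deviation over a window of length one, multiplied by $\sqrt n$, lies in any given nonempty open set with probability asymptotically bounded below. This follows from the martingale central limit theorem and the bounds on the covariance.

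These are verified in their Proposition 3.12 for (4) without its remainder. The remainder sums to $O(1/n)=o(n^{-1/2})$ after date $n$, so it affects neither estimate. ■

**Proof of Theorem 1 a).** The zeros of $F$ correspond exactly to the Nash equilibria. If $W$ is balanced and not reciprocal, apply Lemma 4.

Suppose $W$ is reciprocal. Each $b_i$ is smooth with $b_i'>0$. Restrict it to a compact interval containing all aggregates of profiles in $[\underline x,\overline x]^N$, and extend its inverse to a smooth strictly increasing function $\beta_i$ on $\mathbb R$. Let
$$P(x)=\frac12\sum_{i,j}\mu_iw_{ij}x_ix_j-\sum_i\mu_i\int_0^{x_i}\beta_i .$$
On $[\underline x,\overline x]^N$, the derivative $\partial_iP=\mu_i(y_i-\beta_i(x_i))$ has the sign of $b_i(y_i)-x_i$. So $P$ increases strictly along nonconstant solutions of (2), and $NE$ is its set of critical points there. By Sard's theorem $P(NE)$ has empty interior. Under these two conditions every internally chain transitive set lies in $NE$ (Benaïm, 1999, Proposition 6.4).

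The last assertion follows because $\mathcal L$ is connected. ■

### A.3 Proof of results of Section 4

**Proof of Lemma 2.** Let $\Gamma$ be a stable cycle for the incentives $\Phi_i$. Choose smooth functions $\omega_i$ with $\omega_i'>0$, bounded together with their first two derivatives, and equal to the identity near the values of $y_i$ on $\Gamma$. Then $\Phi_i(x,\omega_i(y))$ has the sign of $b_i(y)-x$, where $b_i=(\omega_i-\theta_i)/\kappa_i$ is bounded. After translating actions, and aggregates accordingly, we may assume $b_i\ge2$. Define
$$v_i(x,y)=\alpha\int_0^x\chi(s)\,\Phi_i(s,\omega_i(y))\,ds.$$
Here $\chi$ is smooth and positive, equals $1/s$ near the actions taken on $\Gamma$, and decays fast enough for the first two derivatives of $v_i$ to be bounded. For small $\alpha>0$ this is a game on $W$. Near $\Gamma$, equation (2) reads $\dot x_i=\alpha\Phi_i(x_i,y_i)$.

Regard (4) as a recursion with steps $\alpha/(n+1)$ for a field independent of $\alpha$. Take a compact neighborhood $V$ of $\Gamma$ in its basin, and a time $T$ at which the flow maps $V$ into its interior. By Doob's inequality, with probability $1-O(\alpha)$ all partial sums of the noise and remainder terms are at most $\sqrt\alpha$ in norm. On that event, Gronwall's inequality shows that the interpolated process follows the flow within $O(\sqrt\alpha)$ over each window of length $T$ that starts in $V$.

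For small $\alpha$, a process started in $V$ is thus in $V$ at all multiples of $T$, and it stays in a compact subset of the basin. Its limit set is invariant, so it equals $\Gamma$. ■

**Proof of Lemma 3.** It suffices to undo one operation. Let $\Psi_i$ be incentives giving a stable cycle on the reduced network.

For a rescaling, take $\Phi_i(x,y)=c_i\Psi_i(x/c_i,r_iy)$.

For the deletion of $k$, keep the $\Psi_i$ and take $\Phi_k=\varepsilon y-x$. At $\varepsilon=0$, the old cycle with $x_k=0$ is a stable cycle. It persists for small $\varepsilon>0$.

For the elimination of $k$ with gain $d$, take
$$\Phi_i(x,y)=\Psi_i(x,\;y-d\,w_{ik}w_{ki}\,x)\quad(i\ne k),\qquad\Phi_k(x,y)=(d\,y-x)/\varepsilon.$$
These are incentives because $w_{ik}w_{ki}\ge0$. The fast variable $x_k$ contracts exponentially to the hyperplane $x_k=d\,y_k$, on which the slow system is exactly the reduced one. In this situation a stable cycle of the slow system persists as a stable cycle of the full system for small $\varepsilon$ (Fenichel, 1979). ■

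**Proof of Proposition 1.** If some reduction of $W$ has a conflict, deletions and a rescaling give $W_2$. Assume from now on that none has.

*Step 1: a connected three-player reduction is balanced or reciprocal.* If it is not balanced, then $w_{ji}w_{ik}w_{kj}<0$ for some labelling. The affine functions
$$w_{ij}+d\,w_{ik}w_{kj}\qquad\text{and}\qquad w_{ji}+d\,w_{jk}w_{ki}$$
never have opposite signs for $d\ge0$. The slope of the first has the sign opposite to $w_{ji}$. Considering small $d$, we see that $w_{ij}$ is nonzero with the sign of $w_{ji}$. So the first function changes sign at some $d>0$, and the second must vanish at the same point. This gives $w_{ij}w_{jk}w_{ki}=w_{ji}w_{ik}w_{kj}$, which is reciprocity.

*Step 2: total effects.* For a small positive diagonal matrix $D=\operatorname{diag}(d_k)$, let
$$H=W(I-DW)^{-1}=W+WDW+\cdots.$$
The entry $H_{ij}$ is a sum over walks, each weighted by the $d_k$ of its intermediate vertices. The monomial of a shortest path comes from no other walk. We can therefore choose $D$ so that no off-diagonal entry of $H$ vanishes. For small $D$, the cycle criteria of Section 2 show that $H$ is neither balanced nor reciprocal. (We ignore diagonals when using these terms.)

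For a set $S$ of players and $i,j\in S$, let $W^S_{ij}$ be the sum over walks whose intermediate vertices lie outside $S$. Then
$$W^{S\setminus k}_{ij}=W^S_{ij}+\frac{d_k}{1-d_kW^S_{kk}}\,W^S_{ik}W^S_{kj}.$$
By induction, the off-diagonal part of $W^S$ is a reduction of $W$, and its diagonal is nonnegative. The restriction of $H$ to $S$ is
$$H_S=W^S+W^SD_SW^S+\cdots.$$
Hence $W^S$ is connected, and if $W^S$ is balanced or reciprocal then so, respectively, is $H_S$. Taking $|S|=2$ shows that $H$ has no conflict. Taking $|S|=3$ and using Step 1 shows that

$$\text{every negative triangle of }H\text{ is reciprocal.}\tag{5}$$

*Step 3: reduction to four players.* Since $H$ is complete and not reciprocal, it has a non-reciprocal triangle, say $\{1,2,3\}$. By (5) this triangle is positive. If $H$ is unbalanced on some set $\{1,2,3,k\}$, let $S$ be that set.

Otherwise, change signs so that all links meeting $\{1,2,3\}$ are positive. Some other link $kl$ is then negative. One of the triangles $\{i,j,k\}$ with $i,j\le3$ is non-reciprocal, since otherwise $\{1,2,3\}$ would be reciprocal. Let $S=\{i,j,k,l\}$.

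In both cases $H_S$, and hence $W^S$, is neither balanced nor reciprocal. We may thus assume $N=4$, and we apply Step 2 afresh.

*Step 4: the form of $H$.* Let $\{1,2,3\}$ now be a negative triangle of $H$. By (5), a rescaling makes its six weights equal to $-1$. In these units write $p_i=H_{i4}$ and $q_i=H_{4i}$, so that $p_iq_i>0$.

A slight increase of $d_4$ replaces $H_{ij}$ by $-1+\tau p_iq_j$, where $\tau>0$ is small. The triangle stays negative, so (5) gives the polynomial identity
$$(1-\tau p_1q_2)(1-\tau p_2q_3)(1-\tau p_3q_1)=(1-\tau p_2q_1)(1-\tau p_3q_2)(1-\tau p_1q_3).$$
Thus $(p_1q_2,p_2q_3,p_3q_1)$ is a permutation of $(p_2q_1,p_3q_2,p_1q_3)$.

- If it is the identity, then $p$ is proportional to $q$ and $H$ is reciprocal.
- If it is a 3-cycle, then $p$ or $q$ is constant. All triangles of $H$ are then negative, and $H$ is reciprocal by (5).

So the permutation is a transposition. After relabelling, this means $p_1=p_2$ and $q_1=q_2$.

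*Step 5: the form of $W$.* Both blocks of $H$ between $\{1,2\}$ and $\{3,4\}$ have rank one. Since $I+DH=(I-DW)^{-1}$, block inversion shows that the same holds for $W$.

The triangle $W'=W^{\{1,2,3\}}$ is unbalanced, hence reciprocal with six nonzero weights. Rescale players 1 and 2 so that $w'_{13}=w'_{23}$ and $w'_{31}=w'_{32}$. The column $(w'_{13},w'_{23})$ is a nonzero combination of the columns of one rank-one block of $W$, and the row $(w'_{31},w'_{32})$ is a nonzero combination of the rows of the other. Therefore
$$w_{1j}=w_{2j},\qquad w_{j1}=w_{j2}\qquad(j=3,4).$$
As $W'$ is negative and reciprocal, $w'_{12}=w'_{21}<0$. These two numbers exceed $w_{12}$ and $w_{21}$ by the same amount $d_4w_{14}w_{41}\ge0$. Hence $w_{12}=w_{21}<0$.

The subnetwork $\{1,3,4\}$ is connected. It is not reciprocal, since otherwise $W$ would be. By Step 1 it is balanced, so changing the signs of players 3 and 4 as needed makes it nonnegative. Renumber it $1,2,3$ so that $\prod_iw_{i,i-1}>\prod_iw_{i,i+1}$, keeping player 1 and calling her twin 4.

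Positive column rescalings multiply the three ratios $\rho_i=w_{i,i+1}/w_{i,i-1}$ by arbitrary positive numbers with product one. So we can make every $\rho_i<1$. Row rescalings then make $w_{i,i-1}=1$. Rescaling the twins alike, we obtain $W_4$. ■

**Proof of Proposition 2.**

*Step 1: every loop is an orbit, with freely chosen sensitivities.* Fix a player and drop her index. Near a zero of $\dot x$, the function $r$ can serve as time coordinate. There $\dot x=\phi(r)$ with $\phi(0)=0$ and $\phi'(0)>0$. Let $m(t)$ be any smooth positive periodic function equal to $\phi'(r(t))$ near each of the two zeros. We claim that some incentive satisfies

$$\Phi(x(t),y(t))=\dot x(t),\qquad\partial_y\Phi(x(t),y(t))=m(t).\tag{6}$$

Use coordinates $(x,r)$. At each level $x=a$ we need a function of $r$ that has positive derivative, vanishes at $0$, and has the value and slope prescribed by (6) at the points $r(t)$ with $x(t)=a$. These conditions are convex. By a partition of unity in $x$, it suffices to meet them smoothly near each level $a$.

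- If the loop does not visit $a$, take $\Phi=r$.
- If $a$ is the maximum or minimum of $x$, take $\Phi=\phi(r)$, extended to $\mathbb R$ with positive derivative.
- Otherwise $a$ is visited exactly twice. At one visit $r$ and $\dot x$ are both positive, and at the other both are negative. A suitable function of $r$ therefore exists at level $a$. The data depend smoothly on the level, so at nearby levels small corrections, supported near the two points, restore the values and slopes.

This proves the claim.

*Step 2: the linearized equation.* A perturbation $\zeta$ of the orbit satisfies
$$\dot\zeta_i=\partial_x\Phi_i\,\zeta_i+m_i\sum_jw_{ij}\zeta_j.$$
The velocity $\dot x$ is one solution. Hence $\partial_x\Phi_i=(\ddot x_i-m_i\dot y_i)/\dot x_i$, extended by continuity, and the equation depends only on the loop and on the $m_i$.

Let $J$ be a closed interval on which (3) holds. No $\dot x_i$ vanishes on $J$, and there the time leads $\psi_i=\zeta_i/\dot x_i$ satisfy

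$$\dot\psi_i=\frac{m_i}{\dot x_i}\sum_jw_{ij}\dot x_j\,(\psi_j-\psi_i).\tag{7}$$

Fix the $m_i$ outside $J$. This fixes the matrix $M$ that carries $\psi$ from the end of $J$ to the start of $J$ one period later, and $M\mathbf 1=\mathbf 1$. From now on we change the loop and the $m_i$ only inside $J$, so $M$ does not change.

*Step 3: synchronization.* Choose times $t_2<\dots<t_N$ inside $J$ and a large number $L$. For each $i\ge2$, modify $x_{i-1}$ on a short interval around $t_i$, keeping the sign of its derivative, so that $|\dot x_{i-1}(t_i)|=L$. Take the intervals disjoint and short enough for all the $r_j$ to keep their signs. The path is then still a loop.

The other velocities at $t_i$ are unchanged. For large $L$, condition (3) therefore gives $\gamma_i:=\dot y_i(t_i)/\dot x_i(t_i)>0$. Moreover the coefficients
$$\pi_{ij}=w_{ij}\dot x_j(t_i)/\dot y_i(t_i)$$
sum to one over $j$, and as $L\to\infty$ they tend to $1$ for $j=i-1$ and to $0$ otherwise.

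Fix $L$ and a number $A>0$. On $J$, let the integral of $m_1$ tend to zero, and let $m_i$ tend to the point mass $A$ at $t_i$ for $i\ge2$. The transition matrix of (7) across $J$ tends to the composition, in the order $i=2,\dots,N$, of the maps that change only $\psi_i$, according to
$$\psi_i\longmapsto e^{-A\gamma_i}\psi_i+(1-e^{-A\gamma_i})\sum_j\pi_{ij}\psi_j .$$
As $A\to\infty$ and then $L\to\infty$, the $i$-th map tends to $\psi_i\mapsto\psi_{i-1}$. The composition tends to $\Pi:\psi\mapsto\psi_1\mathbf 1$.

By Step 1, there are thus incentives whose monodromy matrix is arbitrarily close to $M\Pi=\Pi$. The eigenvalues of $\Pi$ are $1,0,\dots,0$. So $N-1$ multipliers can be made arbitrarily small, and the loop is a stable cycle. ■

**Proof of Proposition 3.**

*The network $W_2$.* Take the closed convex curve with support function $h(\vartheta)=1+\frac1{20}\sin4\vartheta$, traversed clockwise. It has positive curvature because $h+h''>0$, and it is invariant under quarter turns. Its rightmost and leftmost points are $\pm(1,\frac15)$. Hence $\dot x_1$ has the sign of $x_2-\frac15x_1$, and both have two simple zeros. By symmetry $\dot x_2$ has the sign of $-x_1-\frac15x_2$. This is a loop, and (3) holds whenever $\dot x_1\dot x_2<0$.

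*The network $W_4$: players 1, 2, 3.* First set $x_4=0$. Let $f_0$ be smooth with $f_0(t+3)=-f_0(t)$, rising from $-1$ to $1$ on $[0,1]$ with positive derivative on $(0,1)$, and equal to $1$ on $[1,3]$. Choose $c\in(\max_i\rho_i,1)$, and let $t^*\in(1,2)$ solve $f_0(t^*+2)=c$. The function
$$f_0(t+2)+\rho_if_0(t-2)-(c-\rho_i)f_0(t)$$
is at least $1-c$ on $[-1,1]$, equals $f_0(t+2)-c$ on $[1,2]$, and changes sign under a shift by $3$. It is thus positive on $(t^*-3,t^*)$ and negative on $(t^*,t^*+3)$, with simple zeros.

For small $\delta>0$ let
$$f(t)=f_0(t)+\delta\cos\big(\pi(t-t^*)/3\big).$$
Then $f'$ has this same sign pattern, again with simple zeros. Choose $\kappa_i$, close to $c-\rho_i>0$, so that $f(t+2)+\rho_if(t-2)-\kappa_if(t)$ vanishes at $t^*$, and hence at $t^*+3$. By $C^1$-closeness, this function has the sign of $f'$. So
$$x_1=f(t),\qquad x_2=f(t-2),\qquad x_3=f(t+2)$$
satisfies Definition 3 for these three players, with period $6$. On $(0,t^*-1)$ we have $\dot x_1>0$, $\dot x_2<0$ and $\dot x_3<0$.

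*Player 4.* At $\delta=0$, the aggregate $y_4=x_3+\rho_1x_2-\lambda x_1$ is nonincreasing on $[-1,2]$, strictly decreasing on $[0,1]$, and nondecreasing on $[2,5]$. Pick $t_1\in(0,t^*-1)$ at which its value is a regular value. For small $\delta$, the function $y_4-y_4(t_1)$ has exactly two zeros $t_1<t_2$ per period, both simple, and is negative between them.

Take $t_2'$ slightly smaller than $t_2$, so that $\nu=y_4(t_1)-y_4(t_2')$ is small and positive. Let $g$ be smooth and $6$-periodic with exactly two critical points, both nondegenerate: a maximum $1$ at $t_1$ and a minimum $0$ at $t_2'$. Its $C^1$ norm can be kept bounded as $t_2'\to t_2$. The function $y_4-\nu g-y_4(t_2')$ vanishes at $t_1$ and $t_2'$, and it is $C^1$-close to $y_4-y_4(t_1)$. So it has the sign of $\dot g$, with simple zeros. Thus $x_4=\varepsilon g$ satisfies Definition 3, with $\kappa_4=\nu/\varepsilon$.

For small $\varepsilon$, the other three aggregates change little in $C^1$. A small change of $(\kappa_i,\theta_i)$ makes $r_i$ vanish again at the two zeros of $\dot x_i$, and its signs are preserved. We have a loop.

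Just after $t_1$, player 1 moves up and the others move down. Since $w_{41}<0$, $w_{24}>0$ and $w_{32}>0$, condition (3) holds for the order $1,4,2,3$. ■

### A.4 Proof of results of Section 5

**Proof of Theorem 2.** Let the cycle be $C=(1,\dots,m)$, with weights $-p$ and $-q$ in its two directions. Define the symmetric matrix $\overline W$ on $C$ by $\overline w_{ij}=\operatorname{sgn}(w_{ij})\sqrt{w_{ij}w_{ji}}$.

There is a positive diagonal matrix $A=\operatorname{diag}(a_i)$ such that $A-\overline W$ is positive semidefinite of rank $m-2$. Indeed, take $a_4,\dots,a_m$ large. Because the cycle is negative, the three upper off-diagonal entries of the Schur complement on $\{1,2,3\}$ have a positive product. So $a_1,a_2,a_3>0$ can be chosen to give this complement the form $zz^T$.

Proper subsets of $C$ induce unions of paths. Hence $A-W_C$ and $A-\overline W$ have the same proper principal minors. These are nonnegative, and those of order $m-1$ vanish. The two determinants differ only in the terms of the full cycle, so
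$$\det(A-W_C)=p+q-2\sqrt{pq}>0.$$
Thus $(A-W_C)^{-1}$ has trace zero, while $A-W_C$ has positive trace. It follows that $A-W_C$ has an eigenvalue with negative real part.

Increase the $a_i$ slightly, and give all players outside $C$ a common large $a_i$. Then all principal minors of the full matrix $A-W$ are positive, and $W-A$ has an eigenvalue with positive real part.

Choose smooth maps $b_i:\mathbb R\to[\frac12,\frac32]$, with $b_i''$ bounded and $0<b_i'\le1/a_i$, having value $1$ and slope $1/a_i$ at $(W\mathbf 1)_i$. Let $\sigma$ be smooth, bounded and concave, with $\sigma'>0$, $\sigma''$ bounded, and $\sigma(x)=x$ on $[0,2]$. For small $\alpha>0$ set
$$v_i(x,y)=\alpha a_i\Big(\sigma(x)\,b_i(y)-\int_0^x\sigma\Big).$$
This is a game on $W$, strictly concave in own actions, with best responses $b_i$.

The profile $\hat x=\mathbf 1$ is an equilibrium. By the mean value theorem, the difference of two equilibria lies in the kernel of $A'-W$ for some diagonal $A'\ge A$. This matrix has positive determinant, so $\hat x$ is unique. The Jacobian of (2) at $\hat x$ is $\alpha(W-A)$, so $\hat x$ is linearly unstable. Since $W$ has no conflict and is not reciprocal, Lemma 4 applies. ■
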